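\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{One Set of Knots for All Stationary Covariances\\ of Given Rank and Roughness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive Gaussian predictive process selects new knots whenever the covariance function changes. We determine how much this can save for stationary processes on a fixed convex body $T\subset\R^p$. Consider all stationary correlation functions that admit some rank $m$ approximation with residual standard deviation at most $\epsilon\le1/6$ throughout $T$, and whose canonical metric is $\beta$-Lipschitz, where $\beta\ge m^2$. For any fixed $\eta\in(0,1]$ we construct one set of knots in $T$ that gives residual standard deviation at most $(1+\eta)\epsilon$ for all of them simultaneously. Once $m$ exceeds a constant times $\log^{p+1}(1/\epsilon)$, the smallest such set has size $\Phi(m)\log\beta$, up to powers of $\log(m/\epsilon)+\log\log\beta$. Here $\Phi$ is an explicit integral over $T$, of order $m$ when $T$ is a polytope. We also find, to the same precision, the local density that such knots must have. The construction yields a bound on the posterior of the covariance in Gaussian regression that holds for every prior on the class, and an interpolation rule that needs no knowledge of the covariance. The proof rests on a determinant identity for prediction along a random path with stationary increments.
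\end{abstract}

\section{Introduction}

Fitting a Gaussian process model usually means working with many covariance functions. A Markov chain sampler or an optimizer moves through a family of them, and the family may be large. It can include arbitrary anisotropies, spectral mixtures with many components \citep{wilson13}, or a nonparametric model for the spectrum. At each step the cost of exact computation is cubic in the sample size. The predictive process \citep{tokdar07,banerjee08} lowers this cost by replacing the process with its conditional expectation given its values at a few points, the knots.

\citet{tokdar11} measures the quality of the knots by the largest residual variance over the domain. He argues that the knots have to follow the covariance function, since a set that suits one canonical metric can be poor for another, and he recomputes them at every parameter value by a pivoted Cholesky factorization. Knots tailored to one covariance are now well understood. Greedy selection inherits polynomial decay rates from the best low rank approximations \citep{devore13,santin17}, and \citet{npu26} and \citet{nu26} compare the two errors directly. This leaves open the premise of the method. How many more knots are needed if they are chosen once, and must serve every covariance function that the fitting procedure might visit?

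We answer this question, up to logarithmic factors, for stationary processes on a convex body in a fixed dimension. Section \ref{accuracy} gives one set of knots whose accuracy is compared, for all stationary covariances at once, with the best approximation of rank $m$. Section \ref{price} shows that the number and the local density of these knots are nearly the least possible for a class of given rank and roughness, provided the rank is not too small. On a polytope, adaptation saves a factor equal to the logarithm of the roughness bound, apart from the logarithmic factors specified there. Section \ref{construct} describes the construction and Section \ref{applic} gives two applications. The main proofs are in Appendix \ref{appx}.

The closest earlier work is that of \citet{avron19}; see also \citet{erdelyi20}. On an interval they find one sampling density that is nearly optimal, in integrated squared error, for regression with any stationary covariance. Their guarantee holds with high probability for each covariance separately. \citet{meyer20} extend it to parametric families by a union bound over a net, which multiplies the number of points by roughly the number of parameters. The class studied here has at least order $m$ free parameters, so that route would give a count quadratic in $m$. For periodic functions, simultaneous guarantees come from the restricted isometry property of Fourier matrices \citep{rudelson08,haviv17}, as in \citet{jahn23} and \citet{adcock26}. These use a common orthogonal basis, which stationary processes on a bounded domain do not have.

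What is new here is a guarantee that is simultaneous over a nonparametric class of covariances, holds uniformly up to the boundary, and has a constant arbitrarily close to one, together with a lower bound that nearly matches it on every convex body. The main step (Lemma \ref{wiener}) shows that a function in the reproducing kernel Hilbert space of any stationary process is locally a Fourier transform of a measure, whose total variation is controlled by the rank $m$ error and by averages of the function further inside the domain. The sampling estimate that we combine with it is of a standard kind.

\section{Predictive processes with fixed knots}

\subsection{Definitions}

Let $T\subset\R^p$ be compact and convex, with the origin in its interior, and fix $\eta\in(0,1]$. The letter $C$ denotes positive constants that depend only on $T$ and $\eta$. We write $|B|$ for volume, $\#X$ for cardinality and $\avg_B$ for the mean over $B$.

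Let $\omega$ be a real, centered, stationary Gaussian process on $\R^p$ with continuous covariance $\psi(t)=\int e^{i\xi\cdot t}\mu(d\xi)$. The accuracy of the predictive process with a finite knot set $X$ is
\[
\kappa(X,\psi)=\sup_{t\in T}\,[\var\{\omega(t)\mid\omega(s),\,s\in X\}]^{1/2}.
\]
Our benchmark is the Kolmogorov width
\[
d_m(\psi)=\inf_{\dim V\le m}\ \sup_{t\in T}\ \inf_{Y\in V}\,[\ex\{\omega(t)-Y\}^2]^{1/2},
\]
where $V$ ranges over linear spaces of square integrable random variables. Any $m$ knots, however they are adapted to $\psi$, have $\kappa(X,\psi)\ge d_m(\psi)$.

The reproducing kernel Hilbert space $H_\psi$ consists of the real functions $f(t)=\int e^{i\xi\cdot t}F(\xi)\mu(d\xi)$ with $\|f\|_\psi=\|F\|_{L^2(\mu)}<\infty$. By Hilbert space duality,
\begin{equation}\label{dual}
\kappa(X,\psi)=\sup\{|f(t)|:\ t\in T,\ \|f\|_\psi\le1,\ f=0\text{ on }X\}.
\end{equation}
We put $\|f\|_X^2=\sum_{t\in X}f(t)^2$.

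Two quantities describe the position of a point $x\in T$:
\[
\delta(x)=1-\inf\{r>0:x\in rT\},\qquad M(x)=\{z:\ x+z\in T,\ x-z\in T\}.
\]
The depth $\delta(x)$ is comparable to the distance from $x$ to the boundary. The set $x+M(x)$ is the Macbeath region of $x$ \citep{macbeath52}, the largest subset of $T$ symmetric about $x$. For real $m\ge2$ and $L\ge1$ define
\[
\Phi(m,L)=\int_{\delta(x)\ge1/(mL)}\frac{\min\{m,\,mL\delta(x)\}}{|M(x)|}\,dx,\qquad
\Phi(m)=\Phi(m,1)=\int_{\delta(x)\ge1/m}\frac{m\,\delta(x)}{|M(x)|}\,dx .
\]
Thus $\Phi(m)$ counts $m\delta$ points for each Macbeath region at depth $\delta$. Note that $\Phi(m,L)\le\Phi(mL)$.

\subsection{A simultaneous accuracy bound}\label{accuracy}

\begin{thm}\label{main}
Let $m\ge3$ be an integer, let $L\ge1$ and $R\ge mL$, and put $\ell=\log(mL\log R)$. There is a set $X\subset T$ with
\begin{equation}\label{size}
\#X\le C\,\ell^{\,p+3}\,\Phi(m,L)\log R
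\end{equation}
such that, for every continuous stationary covariance $\psi$ and every $f\in H_\psi$,
\begin{equation}\label{ineq}
\sup_T|f|\le E(\psi)\,\|f\|_\psi+\|f\|_X,
\end{equation}
where
\[
E(\psi)=(1+\eta)\,d_m(\psi)+e^{-L}\psi(0)^{1/2}+2\{\#X\cdot\mu(\|\xi\|>R)\}^{1/2}.
\]
In particular $\kappa(X,\psi)\le E(\psi)$ for every such $\psi$.
\end{thm}

The spectral measure is arbitrary. It need not be isotropic or have a density. The parameter $L$ sets a floor on the relative accuracy, and $R$ is the highest frequency to be resolved. On a polytope the right side of (\ref{size}) is at most $Cm\,\ell^{\,2p+3}\log R$ by Proposition \ref{shape}, so the floor $e^{-L}$ enters only through $\log L$.

\subsection{The price of not adapting}\label{price}

Let $\cS(m,\epsilon,\beta)$ be the class of stationary covariances with
\[
\psi(0)=1,\qquad d_m(\psi)\le\epsilon,\qquad \var\{\omega(s)-\omega(t)\}\le\beta^2\|s-t\|^2\quad\text{for all }s,t.
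\]
We call $m$ the rank and $\beta$ the roughness of the class. The last condition is the one used in Theorem 2.1(i) of \citet{tokdar11}. The class contains every correlation function of this roughness for which an adaptive algorithm reaches accuracy $\epsilon$ on $T$ with $m$ knots. Let $\cN(m,\epsilon,\beta)$ be the least size of a set $X\subset T$ such that $\kappa(X,\psi)\le(1+\eta)\epsilon$ for all $\psi\in\cS(m,\epsilon,\beta)$.

\begin{thm}\label{thmprice}
There is a constant $C_1$, depending only on $T$, for which the following holds. Let $m\ge3$ be an integer, $0<\epsilon\le1/6$ and $\beta\ge m^2$. Put $L_\epsilon=\log(1/\epsilon)$ and $\Lambda=\log(m/\epsilon)+\log\log\beta$.
\begin{enumerate}
\item[(i)] $\cN(m,\epsilon,\beta)\le C\Lambda^{2p+5}\,\Phi(m)\log\beta$.
\item[(ii)] Suppose a finite set $X\subset T$ has $\kappa(X,\psi)\le1/3$ for all $\psi\in\cS(m,\epsilon,\beta)$. Then, whenever $m\delta(x)\ge C_1L_\epsilon^{p+1}$,
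\[
\#\big(X\cap\{x+\tfrac12M(x)\}\big)\ \ge\ \frac{m\,\delta(x)\log\beta}{C\,L_\epsilon^{p+2}}.
\]
\item[(iii)] If $m\ge2C_1L_\epsilon^{p+1}$, then $\cN(m,\epsilon,\beta)\ge C^{-1}L_\epsilon^{-(p+1)^2-1}\,\Phi(m)\log\beta$.
\end{enumerate}
\end{thm}

Up to powers of $\Lambda$, fixing the knots therefore multiplies their number by $\{\Phi(m)/m\}\log\beta$. The first factor depends on the shape of the domain. The second comes from aliasing, since any finite set nearly confuses some pair of frequencies. It has no counterpart in the bound of \citet{avron19} for one covariance at a time, and it shows that no finite set works without a limit on roughness. Part (ii) applies even to knots that are only asked to reach accuracy $1/3$.

\section{Construction of the knots}\label{construct}

\subsection{Prediction along a random path}

For a stationary time series, the one step prediction variance is a ratio of consecutive Toeplitz determinants. This is the identity behind the Kolmogorov--Szeg\H{o} formula. We use a discounted version of it to predict $\omega(x)$, where $x$ may lie on the boundary.

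Start at $x$ a random path with stationary increments that drifts toward the origin and, at each depth, spreads over a Macbeath region. Observe $\omega$ along the path with noise whose variance grows geometrically, at a rate of order $1/m$ per step. Deleting the first point of the path has the same effect, in law, as deleting the last point and slightly raising all noise variances. The latter changes the log determinant very little, because only $m$ eigenvalues can be large. So the conditional variance at the first point, which is one Cholesky pivot, is not much larger than $d_m(\psi)^2$.

Averaging the resulting predictors over the path gives a square integrable filter. The filter depends on $\psi$, but its support and the bound on its norm do not. A convolution of two square integrable functions has an integrable Fourier transform, a fact used for adaptive filtering by \citet{juditsky09}. In this way all the spaces $H_\psi$ are mapped, locally, into a single class of functions, and it is enough to sample that class well.

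\subsection{Packing and sampling}\label{algo}

Put $\alpha=\eta/5$, and let $n=2^J$ be the least power of two with $n\ge6mL/\alpha^2$. Put $P=C_0\ell^{\,p+3}\log R$, where $C_0$ is a sufficiently large constant.
\begin{enumerate}
\item Choose a maximal set $Y\subset\{\delta\ge1/(4n)\}$ for which the sets $y+M(y)/40$, $y\in Y$, are disjoint.
\item For each $y\in Y$, draw $K_y=\lceil P\min\{m,n\delta(y)\}\rceil$ independent uniform points from the cell $V_y=y+M(y)/16$.
\item Let $X$ be the set of all points drawn.
\end{enumerate}
The proof of Theorem \ref{main} shows that this $X$ satisfies its conclusions with probability at least $1-1/R$. No covariance function is evaluated. Up to logarithmic factors, the number of points per cell is the one required by Theorem \ref{thmprice}(ii).

\subsection{Geometric illustration}

\begin{prop}\label{shape}
Let $m\ge2$ and $L\ge1$. For every $T$ we have $\Phi(m)\ge m/C$.
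\begin{enumerate}
\item[(i)] If $T$ is a polytope, then $\Phi(m,L)\le Cm(1+\log L)^p$.
\item[(ii)] For every $T$, $\Phi(m)$ is at most $Cm$ if $p\le2$, $Cm\log m$ if $p=3$, and $Cm^{(p-1)/2}$ if $p\ge4$. The Euclidean ball attains these orders.
\end{enumerate}
\end{prop}

Part (ii) is an integral form of a known packing bound for Macbeath regions \citep{arya17}. We include a short proof.

Thus adaptation saves only logarithmic factors on convex polytopes, and on all convex bodies of dimension at most three. The upper bound extends to finite unions of such bodies, for instance to nonconvex polygons, by treating each piece separately. On a ball of dimension four or more, at a fixed tolerance, adaptation saves a power of $m$.

That power is due to the requirement that the knots lie in the domain. Let $T_0$ be any compact set with nonempty interior, and let $T\supset T_0$ be a box. If $k$ translates of $T_0$ cover $T$, then by stationarity the width $d_{km}$ on $T$ is at most the width $d_m$ on $T_0$. Hence $O(m\Lambda^{2p+5}\log\beta)$ fixed knots in the box serve the whole class defined on $T_0$.

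\section{Application to Bayesian computation}\label{applic}

\subsection{The posterior of the covariance function}

Suppose $y_i=\omega(s_i)+e_i$ for $i=1,\dots,N$, with $s_i\in T$ and independent $N(0,\sigma^2)$ errors of known variance. Let $X$ be a knot set supplied by Theorem \ref{thmprice}(i).

\begin{cor}
For every prior on $\cS(m,\epsilon,\beta)$, all sites $s_i$ and every data vector $y$, the exact posterior of $\psi$ and its posterior under the predictive process with knots $X$ are within total variation distance
\[
4N\epsilon^2\sigma^{-2}\,(1+\|y\|^2/\sigma^2).
\]
\end{cor}

\begin{proof}
The two covariance matrices of $y$ are both at least $\sigma^2I$. They differ by a positive semidefinite matrix of trace at most $4N\epsilon^2$. So their log determinants differ by at most $4N\epsilon^2/\sigma^2$, and their inverses by at most $4N\epsilon^2/\sigma^4$ in norm. The log likelihoods therefore differ by at most $\gamma=2N\epsilon^2\sigma^{-2}(1+\|y\|^2/\sigma^2)$, uniformly in $\psi$. The ratio of the posterior densities is at least $e^{-2\gamma}$, so the distance is at most $2\gamma$.
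\end{proof}

Likelihood comparisons of this type are familiar \citep{burt20}. Here they hold over the whole class with the same knots, wherever the data lead the sampler. As an example, take spectral mixtures $\sum_{j\le q}w_j\exp(-\|B_jt\|^2)\cos(\xi_j\cdot t)$, with probability weights $w_j$, $\|B_j\|\le b$ and bounded $\xi_j$. Truncating the spectrum of each component and using a Taylor expansion shows that rank $m\le Cq\{(1+b)L_\epsilon\}^p$ suffices. On a polytope the number of fixed knots is then linear in $q$ up to logarithms. The net argument of \citet{meyer20}, for their regression problem, gives a quadratic dependence.

\subsection{Interpolation without a covariance function}

The predictive process still uses $\psi$ to interpolate between the knots. For functions in the spaces $H_\psi$ even this can be avoided. Let $R\ge2mL$, take $X$ from Theorem \ref{main} with $2m$ in place of $m$, and put
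\[
e_k(\psi)^2=d_k(\psi)^2+e^{-2L}\psi(0)+\#X\cdot\mu(\|\xi\|>R).
\]

\begin{cor}\label{blind}
There is a rule $f|_X\mapsto\hat f$ such that $\sup_T|f-\hat f|\le9\,e_m(\psi)\|f\|_\psi$ for every continuous stationary covariance $\psi$ and every $f\in H_\psi$.
\end{cor}

\begin{proof}
Let $s(f)=\inf e_m(\psi)\|f\|_\psi$, the infimum over all $\psi$ with $f\in H_\psi$. Suppose $f_1\in H_{\psi_1}$ and $f_2\in H_{\psi_2}$ agree on $X$. The product $s_i=e_m(\psi_i)\|f_i\|_{\psi_i}$ is unchanged when $\psi_i$ is rescaled, so we may make both factors equal to $s_i^{1/2}$ (take $\psi_i=0$ if $f_i=0$). For $\psi=\psi_1+\psi_2$, both $e_{2m}(\psi)^2$ and $\|f_1-f_2\|_\psi^2$ are at most $s_1+s_2$. Since $E(\psi)\le3e_{2m}(\psi)$, inequality (\ref{ineq}) gives
\[
\sup_T|f_1-f_2|\le3\{s(f_1)+s(f_2)\}.
\]
Let $\hat f$ be an interpolant of the data for which $s(\hat f)$ is at most twice the infimum over all interpolants. This is possible because $s(g)\ge e^{-L}\sup|g|$, so the infimum is positive unless the data vanish, and then we take $\hat f=0$.
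\end{proof}

For comparison, $d_m(\psi)$ is the least worst case uniform error over the unit ball of $H_\psi$ for a method that knows $\psi$ and uses any $m$ bounded linear measurements.

\section{Discussion}

For stationary processes, the covariance function matters much less to the placement of knots than the canonical metric suggests. A density determined by the shape of the domain serves all covariances of given rank and roughness, and Theorem \ref{thmprice} identifies the two sources of a real gain from adaptation: aliasing and curved boundaries.

These results concern orders of magnitude on a fixed domain. The constants in our proof grow at least exponentially with $p$, so we do not claim that the construction beats pivoted Cholesky at practical sizes. The exponents of the logarithms are not sharp, and the powers of $\log(1/\epsilon)$ in Theorem \ref{thmprice} matter when $m$ is itself only a power of $\log(1/\epsilon)$. The knots are drawn from the whole of $T$, not from a prescribed list of data sites. We have not given an efficient algorithm for the rule in Corollary \ref{blind}.

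Stationarity cannot simply be dropped. A process $x(t)Z$, with $Z$ standard normal and $x$ a narrow bump, has rank one, and fixed knots must meet every possible position of the bump. Unknown variance modulation of this kind remains a reason to adapt.

\appendix
\section{Technical details}\label{appx}

\subsection{Macbeath regions}

The sets $M(x)$ are convex and symmetric. By convexity of $T$,
\begin{equation}\label{concave}
M((1-s)x+sy)\supset(1-s)M(x)+sM(y),\qquad x,y\in T,\ 0\le s\le1 .
\end{equation}
Likewise $\delta$ is concave and nonnegative on $T$. Write $x_s=(1-s)x$ and $H(s)=\int_{\delta\ge s}|M(x)|^{-1}dx$. Facts of the following kind are standard \citep{ewald70,arya17}.

\begin{lem}\label{geom}
Let $x\in T$.
\begin{enumerate}
\item[(i)] If $y\in x+sM(x)$ with $0\le s<1$, then $(1-s)M(x)\subset M(y)\subset(1+s)M(x)$ and $(1-s)\delta(x)\le\delta(y)\le(1+s)\delta(x)$.
\item[(ii)] $M(x)$ contains the centered ball of radius $\delta(x)/C$. If $0\le s\le s'\le1/2$ and $s'>0$, then $\delta(x_s)\ge s$ and $(s/s')M(x_{s'})\subset M(x_s)\subset2M(x_{s'})$.
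\item[(iii)] For $a\ge1$, $0<s\le1/2$ and $m\ge2$, we have $H(s/a)\le(4a)^pH(s)$ and $\Phi(am)\le Ca^{p+1}\Phi(m)$.
\item[(iv)] If $x$ is interior, there is a vector $\theta_x$ with $\max_{z\in M(x)}\theta_x\cdot z=1$ such that every $t\in T$ with $|\theta_x\cdot(t-x)|\le1$ lies in $x+(2p-1)M(x)$. There is also a parallelepiped $\Pi=G[-1,1]^p$, with $G$ linear, such that $\Pi\subset M(x)\subset p\Pi$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Write $y=x+su$ with $u\in M(x)$. Apply concavity to $y=(1-s)x+s(x+u)$ and to $x=\{y+s(x-u)\}/(1+s)$.

(ii) The point $x$ is a convex combination of a boundary point and the origin, with weight $\delta(x)$ on the origin. Hence $M(x)\supset\delta(x)M(0)$. Also $\delta(x_s)=s+(1-s)\delta(x)$. The inclusions follow from (\ref{concave}), since $x_s=(1-s/s')x+(s/s')x_{s'}$ and $x_{s'}=rx_s$ with $1/2\le r\le1$.

(iii) Suppose $x\ne0$ and $\delta(x)\ge s/a$. Then $x$ is a convex combination of $x_s$ and a boundary point, with weight $\delta(x)/\delta(x_s)\ge1/(2a)$ on $x_s$. So $|M(x)|^{-1}\le(2a)^p|M(x_s)|^{-1}$. The substitution $x\mapsto x_s$ gives the first claim. Splitting the integral at depth $1/m$ gives $\Phi(am)\le a\Phi(m)+aH(1/(am))$. Since $H(1/m)\le\Phi(m)$, the second claim follows.

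(iv) Take a hyperplane through $x$ that cuts off the least volume from $T$, and let $\theta_x$ be its normal, scaled as stated. The first order condition for rotations about $x$ says that $x$ is the centroid of the section $S$. A $k$-dimensional convex body $S'$ with centroid at the origin satisfies $-S'\subset kS'$. Hence $S-x\subset(p-1)M(x)$. Given $t$ as in the statement, choose $z\in M(x)$ with $\theta_x\cdot z=-\theta_x\cdot(t-x)$. The midpoint of $t$ and $x+z$ lies in $S$, so $t-x+z\in2(p-1)M(x)$. The last assertion follows from John's ellipsoid theorem.
\end{proof}

\subsection{The random path}

Let $\alpha$ and $n=2^J$ be as in Section \ref{algo}. Fix $x\in T$. For $1\le k\le n$ put
\[
c_k=x_{k/(2n)},\qquad M_k=M(c_k),\qquad D_k=c_k+\tfrac12M_k .
\]

\begin{lem}\label{path}
There are random vectors $Z_0=0,Z_1,\dots,Z_n$ such that
\begin{enumerate}
\item[(i)] $(Z_{k+1}-Z_1)_{0\le k<n}$ has the same law as $(Z_k)_{0\le k<n}$;
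\item[(ii)] $x+Z_k\in c_k+\frac14M_k\subset T$ for $k\ge1$;
\item[(iii)] for $k\ge1$, $Z_k$ has a density bounded by $CJ^p/|M_k|$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\gamma=1/\{16(J+1)\}$. For $0\le j\le J$ let $U_j(i)$, $i\in\mathbb Z$, be uniform on $\gamma M_{2^j}$, and let $\phi_j$ be uniform on $[0,1]$, all independent. Extend $U_j$ to $\R$ by linear interpolation and set
\[
Z_k=-\frac{k}{2n}\,x+\sum_{j=0}^J\{U_j(\phi_j+2^{1-j}k)-U_j(\phi_j)\}.
\]
The processes $U_j(\phi_j+\cdot)$ are independent and strictly stationary, which gives (i).

We now use Lemma \ref{geom}(ii). If $2^j\le k$, the $j$th summand lies in $2\gamma M_{2^j}\subset4\gamma M_k$. If $2^j>k$, the slopes of $U_j$ lie in $2\gamma M_{2^j}$, so the summand lies in $4\gamma(k/2^j)M_{2^j}\subset4\gamma M_k$. Summing gives (ii).

For (iii) choose $j$ with $2^j\le k<2^{j+1}$, and condition on $\phi_j$. An integer $i$ nearest to $\phi_j+2^{1-j}k$ is at least $2$. So $U_j(i)$ does not occur in $U_j(\phi_j)$, and its coefficient in $Z_k$ is at least $1/2$. Given all the other variables, $Z_k$ is uniform on a set of volume at least $(\gamma/2)^p|M_{2^j}|\ge(\gamma/4)^p|M_k|$.
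\end{proof}

For $h(t)=\int e^{i\xi\cdot t}\nu(d\xi)$, with $\nu$ a complex measure, let $\|h\|_A$ be the total variation of $\nu$. We call the support of $\nu$ the spectrum of $h$. For a set $Q$ put $\|f\|_{A(Q)}=\inf\{\|h\|_A:h=f\text{ on }Q\}$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{Afacts}
\sup_Q|f|\le\|f\|_{A(Q)},\qquad\|f\|_A\le\psi(0)^{1/2}\|f\|_\psi,\qquad\|g*h\|_A\le\|g\|_2\|h\|_2 .
\end{equation}
Put $Q(x)=x+M(x)/8$ and $\lambda=\exp(-\alpha^2/m)$.

\begin{lem}\label{wiener}
Let $\psi\ne0$ be a continuous stationary covariance, and put $\bar d=\{d_m(\psi)^2+\lambda^n\psi(0)\}^{1/2}$. For every $f\in H_\psi$,
\[
\|f\|_{A(Q(x))}\le(1+\alpha)^2\,\bar d\,\|f\|_\psi+CJ^{p/2}\Big(\sum_{k=1}^n\lambda^k\avg_{D_k}f^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
Put $\sigma^2=\bar d^{\,2}/\alpha$. Given the path of Lemma \ref{path}, define
\[
v=\min_{a\in\R^n}\Big\{\int\Big|1-\sum_{k=1}^na_ke^{i\xi\cdot Z_k}\Big|^2\mu(d\xi)+\sigma^2\sum_{k=1}^n\lambda^{-k}a_k^2\Big\}.
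\]
This is the conditional variance of $\omega(x)$ when $\omega(x+Z_k)$, $1\le k\le n$, are observed with independent errors of variances $\sigma^2\lambda^{-k}$. From now on $a$ denotes the unique minimizer, which is a continuous function of the path.

Let $\Gamma$ be the matrix with entries $\sigma^{-2}\lambda^{(j+k)/2}\psi(Z_j-Z_k)$, $0\le j,k\le n$. Let $\Gamma'$ be obtained by deleting row and column $0$, and $\Gamma''$ by deleting row and column $n$. Schur complements give
\begin{align*}
\log\det(I+\Gamma)&=\log(1+v/\sigma^2)+\log\det(I+\Gamma'),\\
\log\det(I+\Gamma)&\le\lambda^n\psi(0)/\sigma^2+\log\det(I+\Gamma'').
\end{align*}
By Lemma \ref{path}(i), $\Gamma'$ has the same law as $\lambda\Gamma''$. If $\gamma_1\ge\gamma_2\ge\cdots$ are the eigenvalues of $\Gamma''$, it follows that
\[
\ex\log(1+v/\sigma^2)\le\frac{\lambda^n\psi(0)}{\sigma^2}+\ex\sum_i\log\frac{1+\gamma_i}{1+\lambda\gamma_i}.
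\]
Each summand is at most $\log(1/\lambda)=\alpha^2/m$, and also at most $(1-\lambda)\gamma_i$. The matrix $\Gamma''$ is the Gram matrix of the variables $\sigma^{-1}\lambda^{k/2}\omega(x+Z_k)$, $0\le k<n$. So $\sum_{i>m}\gamma_i$ is the least sum of squared distances from these variables to a space of dimension $m$. Since the path stays in $T$, this sum is at most $d_m(\psi)^2/\{\sigma^2(1-\lambda)\}$. Using the first bound for $i\le m$ and the second for $i>m$, we get
\[
\ex\log(1+v/\sigma^2)\le\alpha^2+\bar d^{\,2}/\sigma^2=\alpha(1+\alpha).
\]

By Markov's inequality the event $\cE=\{\log(1+v/\sigma^2)\le\alpha(1+\alpha)^2\}$ has probability at least $\alpha/2$. For $u=\alpha(1+\alpha)^2$ and $\alpha\le1/5$ we have $e^u-1\le ue^u\le\alpha(1+\alpha)^4$. Therefore, on $\cE$,
\begin{equation}\label{good}
v\le(1+\alpha)^4\bar d^{\,2},\qquad\sum_k\lambda^{-k}a_k^2\le v/\sigma^2\le1 .
\end{equation}

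Define $r(t)=\ex\{f(t)-\sum_ka_kf(t+Z_k)\mid\cE\}$. For a fixed path, the function inside the expectation equals $\int e^{i\xi\cdot t}(1-\sum_ka_ke^{i\xi\cdot Z_k})F(\xi)\mu(d\xi)$. By Cauchy--Schwarz and (\ref{good}),
\[
\|r\|_A\le(1+\alpha)^2\,\bar d\,\|f\|_\psi .
\]
Put $b_k^2=\ex(a_k^2\mid\cE)$. For $h\in L^2(\R^p)$, Lemma \ref{path}(iii) and the bound on the probability of $\cE$ give
\[
|\ex\{a_kh(Z_k)\mid\cE\}|\le C\,b_k\,(J^p/|M_k|)^{1/2}\|h\|_2 .
\]
So the signed measure $B\mapsto\ex\{a_k1(Z_k\in B)\mid\cE\}$ has a density $g_k$ with $\|g_k\|_2\le Cb_k(J^p/|M_k|)^{1/2}$. If $t\in Q(x)$, then $t+Z_k\in D_k$, by Lemma \ref{path}(ii) and the inclusion $M(x)\subset2M_k$. Hence
\[
f(t)=r(t)+\sum_{k=1}^n\int(f1_{D_k})(t+z)\,g_k(z)\,dz,\qquad t\in Q(x).
\]
By (\ref{Afacts}), the $k$th integral, as a function of $t\in\R^p$, has $A$-norm at most $CJ^{p/2}b_k(\avg_{D_k}f^2)^{1/2}$. Since $\sum_k\lambda^{-k}b_k^2\le1$, Cauchy--Schwarz completes the proof.
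\end{proof}

\subsection{Sampling within a cell}

The next lemma is a one-sided restricted isometry estimate, close to those of \citet{rudelson08} and \citet{haviv17}. The proof uses Maurey's empirical method in the manner of \citet{schapire98}.

\begin{lem}\label{sample}
Let $V\subset T$ have positive volume, and let $K\ge2$, $R'\ge2$ and $0<\rho<1$. Draw $t_1,\dots,t_K$ independently and uniformly from $V$. With probability at least $1-\rho$, every $h$ with spectrum in $\{\|\xi\|\le R'\}$ satisfies
\[
\avg_V|h|^2\le\frac CK\Big\{\sum_{i=1}^K|h(t_i)|^2+\|h\|_A^2\,(\log K)^2\log(KR'/\rho)\Big\}.
\]
\end{lem}

\begin{proof}
Assume $\|h\|_A=1$. Rounding the frequencies to a grid $\Xi$ of at most $(CKR')^p$ points changes $h$ by at most $1/K$ on $T$. It therefore suffices to prove the bound, with $1$ in place of $\|h\|_A^2$, for functions with spectrum in $\Xi$ and $\|h\|_A\le1$. These lie in the convex hull of the dictionary $\{\pm2e^{i\xi\cdot t},\pm2ie^{i\xi\cdot t}:\xi\in\Xi\}$. Let $\pi$ be the uniform law on $V$ and $\pi_K$ the empirical law of the sample.

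Consider the levels $u=2^{-j}$, $1\le j\le\lceil\log_2K\rceil$. Let $\mathcal H_u$ be the set of averages of $\lceil Cu^{-2}\log K\rceil$ dictionary elements. Draw such an average $h'$ with independent terms of mean $h$. Hoeffding's inequality shows that, for each $t$, $|h'(t)-h(t)|>u/4$ has probability at most $1/(4K)$. By a union bound and Markov's inequality, whatever the sample, some $h'\in\mathcal H_u$ is within $u/4$ of $h$ at every $t_i$ and outside a set of $\pi$-measure $1/K$. For this $h'$,
\[
\pi(|h|>u)\le\pi(|h'|>3u/4)+1/K,\qquad\pi_K(|h'|>3u/4)\le\pi_K(|h|>u/2).
\]

For a fixed set $B$ we have $\ex\exp[K\{\pi(B)/2-\pi_K(B)\}]\le1$. So $\pi(B)\le2\pi_K(B)+2s/K$ except with probability $e^{-s}$. Apply this to all the sets $\{|h'|>3u/4\}$, $h'\in\mathcal H_u$, with $s=\log\#\mathcal H_u+\log(K/\rho)$. With probability at least $1-\rho$, for all $h$ and all levels $u$,
\[
u^2\pi(|h|>u)\le2u^2\pi_K(|h|>u/2)+CK^{-1}\log K\,\log(KR'/\rho).
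\]
Now sum over $u$, using $|h|^2\le K^{-2}+4\sum_uu^21(|h|>u)$ and $\sum_uu^21(|h|>u/2)\le6|h|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $Y$ and $X$ be as in Section \ref{algo}. The sampled points are almost surely distinct. We will use $n\le CmL\le CR$, $J\le C\ell$ and $1\le\ell\le2\log R$. Until $C_0\ge8$ is chosen, constants $C$ do not depend on it.

\medskip\noindent\emph{The cells.}
By Lemma \ref{geom}(ii), $\#Y\le Cn^p$. If $\delta(z)\ge1/(4n)$, then by maximality $z+M(z)/40$ meets some $y+M(y)/40$. Lemma \ref{geom}(i) gives $M(z)\subset\frac{41}{39}M(y)$, and so $z\in V_y$. In particular the cells cover each $D_k$, for every $x\in T$.

If $V_y$ meets $D_k$, the same lemma gives
\[
\tfrac13M_k\subset M(y)\subset2M_k,\qquad\delta(y)\ge k/(6n),\qquad y+M(y)/40\subset c_k+M_k .
\]
Comparing volumes, at most $C$ cells meet $D_k$. Each of them has $|V_y|\le|D_k|$ and $K_y\ge P\min(m,k)/6$.

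Disjointness and Lemma \ref{geom}(i) also give
\[
\#X\le2P\sum_{y\in Y}\min\{m,n\delta(y)\}\le CP\int_{\delta\ge1/(5n)}\frac{\min\{m,n\delta(x)\}}{|M(x)|}\,dx .
\]
The part of the integral with $\delta\ge1/(mL)$ is at most $C\Phi(m,L)$. The rest is at most $CH(1/(5n))\le CH(1/(mL))\le C\Phi(m,L)$, by Lemma \ref{geom}(iii). This gives (\ref{size}).

\medskip\noindent\emph{Restricting the spectrum.}
Suppose first that $\mu\ne0$ is supported in $\{\|\xi\|\le R\}$, and let $\|f\|_\psi=1$. Put
\[
W=\sup_{x\in T}\|f\|_{A(Q(x))},\qquad\text{so that}\qquad\sup_T|f|\le W\le\psi(0)^{1/2}.
\]
We may assume $W>0$. With $\sinc u=(\sin u)/u$, and with $a_j$ proportional to $j^{-3/2}$ and summing to one, define
\[
\chi(z)=\prod_{i=1}^p\Big\{\frac{\sin2z_i}{\pi z_i}\prod_{j\ge1}\sinc(a_jz_i)\Big\}.
\]
Its Fourier transform takes values in $[0,1]$, equals one on $[-1,1]^p$ and vanishes outside $[-3,3]^p$. Counting the factors with $a_j|z_i|\ge e$ shows that $|\chi(z)|\le C\exp(-\|z\|^{2/3}/C)$. Let $\chi_1(z)=R_1^p\chi(R_1z)$, where $R_1=C_2R^3$ and $C_2\ge1$ is a constant chosen below.

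For $y\in Y$ choose $h$ with $h=f$ on $Q(y)$ and $\|h\|_A\le2W$. Put $h_y=\chi_1*h$. Then $\|h_y\|_A\le2W$, and the spectrum of $h_y$ lies in the ball of radius $R'=3\sqrt p\,R_1$. Also $f-h_y=\chi_1*(f-h)$. The function $f-h$ is bounded by $3\psi(0)^{1/2}$ and vanishes within distance $1/(Cn)$ of $V_y$. Hence
\[
\sup_{V_y}|f-h_y|\le\zeta:=C\psi(0)^{1/2}\exp(-C_2^{1/2}R/C).
\]

Apply Lemma \ref{sample} in every cell with $\rho=1/(R\,\#Y)$. Its conclusion holds in all cells with probability at least $1-1/R$. This event does not depend on $\psi$ or $f$, and we work on it from now on. We have $\log K_y\le C\ell\log C_0$ and $\log(K_yR'/\rho)\le C\log R\,\log(C_0C_2)$. Applying the lemma to $h_y$ gives
\[
\avg_{V_y}f^2\le C\zeta^2+\frac{C}{K_y}\big\{\|f\|_X^2+W^2\ell^2\log R\,\log^3(C_0C_2)\big\}.
\]
By the properties of the cells, the same bound holds for $\avg_{D_k}f^2$, with $P\min(m,k)$ in place of $K_y$.

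\medskip\noindent\emph{Closing the estimate.}
We have $\sum_{k\ge1}\lambda^k/\min(m,k)\le C\ell$. Insert the last bound in Lemma \ref{wiener}, take the supremum over $x$, and use $P=C_0\ell^{\,p+3}\log R$. This gives
\[
W\le(1+\alpha)^2\bar d+C\ell^{\,p/2}n^{1/2}\zeta+C\Big\{\frac{\log^3(C_0C_2)}{C_0}\Big\}^{1/2}(\|f\|_X+W).
\]
Since $L\le R$, we can choose $C_2$ so that the second term is at most $e^{-L}\psi(0)^{1/2}/4$. Then choose $C_0$ so that the coefficient in the third term is at most $\alpha$. The choice of $n$ gives $\lambda^{n/2}\le e^{-3L}\le e^{-L}/4$, so $\bar d\le d_m(\psi)+e^{-L}\psi(0)^{1/2}/4$. As $W$ is finite and $(1+\alpha)^2/(1-\alpha)\le1+\eta$, we conclude that
\[
\sup_T|f|\le W\le(1+\eta)d_m(\psi)+e^{-L}\psi(0)^{1/2}+\|f\|_X .
\]

\medskip\noindent\emph{General spectra.}
Split $\mu$ into its restrictions to $\{\|\xi\|\le R\}$ and to the complement. Correspondingly $\psi=\psi_0+\psi_1$ and $f=f_0+f_1$. Then $\|f_0\|_{\psi_0}\le\|f\|_\psi$ and $|f_1|\le\mu(\|\xi\|>R)^{1/2}\|f\|_\psi$. The low frequency part of $\omega$ is its image under one orthogonal projection, so $d_m(\psi_0)\le d_m(\psi)$. Apply the case already proved to $f_0$, and use $\|f_0\|_X\le\|f\|_X+(\#X)^{1/2}\sup|f_1|$. This proves (\ref{ineq}). The bound on $\kappa$ follows from (\ref{dual}).\qed

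\subsection{Proof of Theorem \ref{thmprice}}

\noindent\emph{Part (i).}
By Fatou's lemma the roughness condition implies $\int\|\xi\|^2\mu(d\xi)\le p\beta^2$. So $\mu(\|\xi\|>R)\le p\beta^2/R^2$. Apply Theorem \ref{main} with $\eta/3$ in place of $\eta$, and with
\[
L=\log\{3/(\eta\epsilon)\},\qquad R=C_3(mL)^{p+1}\beta^2/\epsilon^2 .
\]
Lemma \ref{geom}(iii) and (\ref{size}) give the crude bound $\#X\le C(mL)^{p+1}R$. For a large constant $C_3$ the last term of $E(\psi)$ is then at most $\eta\epsilon/3$, and $E(\psi)\le(1+\eta)\epsilon$ throughout the class. Finally $\Phi(m,L)\le CL^{p+1}\Phi(m)$, $\log R\le CL\log\beta$, and $L,\ell\le C\Lambda$. Substituting in (\ref{size}) proves (i).

\medskip\noindent\emph{Part (ii).}
Write $\delta=\delta(x)$, and take $\theta_x$ and $\Pi=G[-1,1]^p$ from Lemma \ref{geom}(iv). By Lemma \ref{geom}(ii), $\|\theta_x\|$ and $\|G^{-1}\|$ are at most $C/\delta$. Put
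\[
q=\big\lfloor\{m\delta/(C_1L_\epsilon^{p+1})\}^{1/p}\big\rfloor\ge1,\qquad u(t)=4qG^{-1}t .
\]
The set $x+\Pi/2$ contains $q^p$ disjoint open boxes of the form $B=\{t:\|u(t-y)\|_\infty<2\}$. It suffices to show that each contains at least $\log\beta/(CL_\epsilon)$ knots. Fix one, and let $k$ be the number of knots in it. We build a covariance as a product of two factors. The first isolates $B$ and the second is aliased on the knots in $B$.

\smallskip\emph{The first factor.}
Put $r=\lceil L_\epsilon\rceil+p+2$. Let $b$ be the density of a sum of $2r$ independent uniform variables on $[-1/(2r),1/(2r)]$. It vanishes outside $(-1,1)$, and $b(0)=\max b\ge1/2$. For $Q\ge2$ let $b_Q(s)=\sum_{j\in\mathbb Z}b(s-jQ)/b(0)$. This is a correlation function, with spectral mass
\[
w_j=\frac{\sinc^{2r}\{\pi j/(Qr)\}}{Q\,b(0)}\le\frac2Q\Big(\frac{Qr}{\pi|j|}\Big)^{2r}
\]
at the frequency $2\pi j/Q$. Comparison with an integral shows that the mass on $|j|>2Qr$ is at most $4\pi^{-2r}$, and that the spectral second moment is at most $Cr^2$. Define
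\[
\psi_1(t)=b_{Q_0}(2\theta_x\cdot t)\prod_{i=1}^pb_{Q_1}(u_i(t)),\qquad Q_0=2+2\|\theta_x\|\operatorname{diam}T,\quad Q_1=(8p^2+4)q .
\]
All but $4(p+1)\pi^{-2r}\le\epsilon^2/2$ of its spectral mass lies on a symmetric set of at most $CL_\epsilon^{p+1}q^p/\delta\le Cm/C_1$ frequencies. Its spectral second moment is at most $C(rq/\delta)^2\le C(m/C_1)^2$.

Let $\|u(y'-y)\|_\infty\le1$. We claim that $\psi_1(t-y')=0$ for all $t\in T\setminus B$. Suppose $t\in T$ and $\psi_1(t-y')\ne0$. The choice of $Q_0$ forces $|\theta_x\cdot(t-y')|<1/2$. Since $y'\in x+M(x)/2$, we get $|\theta_x\cdot(t-x)|\le1$. Lemma \ref{geom}(iv) gives $t-x\in2p^2\Pi$, so $\|u(t-y')\|_\infty\le(8p^2+2)q$. The choice of $Q_1$ now forces $\|u(t-y')\|_\infty<1$, and so $t\in B$.

\smallskip\emph{The second factor.}
We use a volume argument familiar from lower bounds in compressed sensing \citep{foucart10}. Put $I=\lfloor\beta^{1/2}\rfloor$, $\rho=\epsilon^2/2$ and $h_j(t)=\cos\{2\pi ju_1(t)\}$ for $1\le j\le I$. Suppose, for a contradiction, that $I>(1+2/\rho)^k$.

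The restrictions of the $h_j$ to $X\cap B$ span a space of dimension at most $k$. Give it the norm whose unit ball is their absolutely convex hull. Comparing volumes, two of the restrictions, with indices $j\ne j'$, are within distance $\rho$. So there are real $c_i$ with $\sum|c_i|\le\rho$ such that
\[
f_2=h_j-h_{j'}-\sum_ic_ih_i=:\sum_ia_ih_i
\]
vanishes on $X\cap B$. The function $h_j-h_{j'}$ has mean square one over a period. Hence $|f_2(y')|\ge1-\rho$ at some $y'$ with $\|u(y'-y)\|_\infty\le1$.

Let $\psi_2=\sum_i|a_i|h_i/\|a\|_1$. This is a correlation function, and $\|f_2\|_{\psi_2}=\|a\|_1\le2+\rho$. All but $\rho$ of its spectral mass lies on four frequencies. Its spectral second moment is at most $C(Iq/\delta)^2\le C(Im/C_1)^2$.

\smallskip\emph{The product.}
Let $\psi=\psi_1\psi_2$, whose spectral measure is the convolution of those of the factors. Choose $C_1$ large. Then all but $\epsilon^2$ of the mass lies on a symmetric set of at most $m$ frequencies. The corresponding part of the process has rank at most $m$, so $d_m(\psi)\le\epsilon$. The spectral second moment is at most $(Im)^2\le\beta^2$. Hence $\psi\in\cS(m,\epsilon,\beta)$.

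The function $f=\psi_1(\cdot-y')f_2$ vanishes on all of $X$. By the product rule for reproducing kernels \citep{aronszajn50},
\[
\|f\|_\psi\le\|\psi_1(\cdot-y')\|_{\psi_1}\|f_2\|_{\psi_2}\le2+\rho .
\]
Now (\ref{dual}) gives $\kappa(X,\psi)\ge(1-\rho)/(2+\rho)>1/3$, a contradiction. Therefore $k\ge\log I/\log(1+2/\rho)\ge\log\beta/(CL_\epsilon)$.

\medskip\noindent\emph{Part (iii).}
Since $(1+\eta)\epsilon\le1/3$, part (ii) applies to a set $X$ attaining $\cN(m,\epsilon,\beta)$. Put $m'=m/(C_1L_\epsilon^{p+1})\ge2$. If $x$ is interior and $t\in x+M(x)/2$, Lemma \ref{geom}(i) gives $x\in t+M(t)$ and $|M(x)|\ge(2/3)^p|M(t)|$. So for each knot $t$, the integral of $|M(x)|^{-1}$ over such $x$ is at most $(3/2)^p$. Integrating (ii) against $|M(x)|^{-1}dx$ over $\{\delta\ge1/m'\}$ yields
\[
\#X\ge\Phi(m')\log\beta/(CL_\epsilon).
\]
Finally $\Phi(m)\le CL_\epsilon^{(p+1)^2}\Phi(m')$ by Lemma \ref{geom}(iii).\qed

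\subsection{Proof of Proposition \ref{shape}}

The lower bound comes from the part of the integral with $\delta\ge1/2$.

(i) Write $T=\{x:n_i\cdot x\le1\text{ for all }i\}$ and $\delta_i=1-n_i\cdot x$. Then $\delta=\min_i\delta_i$ and $M(x)=\{z:|n_i\cdot z|\le\delta_i\text{ for all }i\}$. For interior $x$, choose a set $I$ of $p$ indices that maximizes $|\det(n_i/\delta_i)_{i\in I}|$. By Cramer's rule every $n_j/\delta_j$ is a combination of the chosen vectors with coefficients in $[-1,1]$. So $M(x)$ contains $\{z:|n_i\cdot z|\le\delta_i/p,\ i\in I\}$, and
\[
\frac{\min\{1,L\delta(x)\}}{|M(x)|}\le C\prod_{i\in I}\frac{\min(1,L\delta_i)^{1/p}}{\delta_i}.
\]
For each of the finitely many possible sets $I$, integrate in the coordinates $(\delta_i)_{i\in I}$. Each factor contributes at most $C(1+\log L)$.

(ii) For interior $x$, let $\Theta(x)$ be the set of $\theta$ such that $|\theta\cdot z|\le3$ on $M(x)$, and such that every $t\in T$ with $|\theta\cdot(t-x)|\le1$ lies in $x+2pM(x)$. Its elements have norm at most $C/\delta(x)$.

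This set contains $\theta=2\theta_x+\theta'$ whenever $|\theta'\cdot z|\le1/(4p)$ on $M(x)$. Indeed, if some $t$ violated the second condition, the segment from $x$ to $t$ would meet the boundary of $x+2pM(x)$ at a point $t'$ with $|\theta_x\cdot(t'-x)|\le3/4$, contrary to Lemma \ref{geom}(iv). Using $\Pi\subset M(x)\subset p\Pi$, we get $|\Theta(x)|\ge1/(C|M(x)|)$.

Let $\theta\in\Theta(x)$, and let $h$ be the distance from $\theta\cdot x$ to the nearer end of the interval $\theta\cdot T$. Choose $t_\pm\in T$ with $\theta\cdot(t_\pm-x)=\pm h$. Their midpoint $c$ lies in $x+2pM(x)$. So $x$ is a convex combination of $c$ and a point of $T$, with weight $1/(2p+1)$ on $c$. By (\ref{concave}), $(t_+-t_-)/(4p+2)\in M(x)$, and so $h\le3(2p+1)$.

For fixed $\theta$, the set $\{x:\theta\in\Theta(x)\}$ can therefore be cut into at most $C$ pieces, on each of which $\theta\cdot x$ varies by at most one. Each piece lies in $x+2pM(x)$ for every one of its points $x$. So the integral of $|M(x)|^{-1}$ over a piece is at most $(2p)^p$. By Fubini's theorem,
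\[
\int_{\delta\ge s}\frac{dx}{|M(x)|^2}\le C\int_{\delta\ge s}\frac{|\Theta(x)|}{|M(x)|}\,dx\le C\int_{\|\theta\|\le C/s}d\theta\le Cs^{-p}.
\]
The shell $\{s\le\delta\le2s\}$ has volume at most $Cs$. By Cauchy--Schwarz it contributes at most $Cms^{(3-p)/2}$ to $\Phi(m)$. Summing over $s=2^j/m\le1$ gives the upper bounds. For the ball, $|M(x)|$ is of order $\delta(x)^{(p+1)/2}$, and direct integration gives the same orders.\qed

\end{document}
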